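# Width and depth limits of semidefinite relaxations for certifying random ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite relaxation of Raghunathan, Steinhardt and Liang certifies the $\ell_\infty$ robustness of ReLU networks that were not trained for it. We determine how far this ability extends on bias-free Gaussian networks with input dimension $d$, width $m\ge d$ and $2\le L=O(\log m)$ hidden layers, at a fixed $\pm1$ input. The true robust radius is at least $d^{-1/2}m^{-o(1)}$. With the interval-arithmetic bounds of the original paper, we prove that the certified radius is
$$\Theta\big(\min\{d^{-1/2},\ 2^{-L}m^{-3/8}\}\big),$$
and that it is asymptotically exact when the first term is much smaller than the second. The relaxation therefore breaks down at depth $\frac18\log_2m$ when $d=m$, and at width $d^{4/3}$ when the depth is fixed. Exact bounds on the intermediate activations move the depth threshold to $\frac14\log_2m$ and leave the width threshold unchanged, with radii compared up to factors $m^{o(1)}$.

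## 1 Introduction

A robustness certificate is most useful when it applies to a network trained without it in mind. Raghunathan, Steinhardt and Liang [1] call such networks *foreign*, and introduced a semidefinite program (SDP) that certifies several of them. Their theoretical evidence is a random network with one hidden layer, on which the SDP beats linear programming by the square root of the dimension.

That comparison does not say how close the SDP is to the truth, or what happens with more layers. The authors also suggest that tighter bounds on intermediate activations could improve their certificates. We answer these questions for bias-free Gaussian networks of width $m\ge d$ and depth $2\le L=O(\log m)$.

1. **We determine the certified radius up to constant factors** (Theorem 1). It is $\min\{d^{-1/2},2^{-L}m^{-3/8}\}$. When the first term is much smaller, the SDP certifies a $1-o(1)$ fraction of the true radius. When the second is smaller, the certified radius halves with each layer. For $L\ge3$, adding every single-neuron cut valid on the same intervals changes only the constants.

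2. **We determine what tighter intermediate bounds can achieve** (Theorem 2). Up to factors $m^{o(1)}$, exact bounds replace $2^{-L}$ by $\max\{2^{-L/2},d^{-1/2}\}$. The factor $m^{-3/8}$ remains.

3. **The width barrier survives small changes to the weights** (Proposition 1). At fixed depth, it holds simultaneously for all networks of bounded margin within relative distance $m^{-2/5}$ of the random weights. Training in the kernel regime moves them by $O(m^{-1/2})$ [16].

**Related work.** One line of work studies the tightness of relaxations. Zhang [2] gives conditions under which the SDP is exact for one hidden layer, and explains why it is usually inexact for more. Azuma et al. [3] prove tightness of a second-order relaxation for certain sparse one-layer networks. Barriers for polyhedral relaxations appear in [4, 5]. The SDP is observed to loosen with depth [8], and has been strengthened by linear cuts [6] and product cuts [7]. These works do not give its certified radius as a function of width and depth.

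A second line studies adversarial examples [9] and Lipschitz constants [10] of random networks. It concerns the function computed, while our bounds concern what the relaxation can prove about it.

We borrow several tools. Inequality (6) below is the slope constraint underlying LipSDP [11]. The sign symmetry in Lemma 2 is due to Hanin and Nica [12], and we combine it with Cover's cell count [13]. Building SDP solutions from the top of a random spectrum follows [14, 15].

## 2 Setup

**Notation.** Write $\Lambda=\log m$. We fix $A>0$, assume $1\le d\le m$ and $2\le L\le A\Lambda$, and let $m\to\infty$. "With high probability" (whp) means with probability $1-o(1)$. Positive constants $C,\gamma$ may depend on $A$ and change from line to line. Unmarked norms are Euclidean or operator norms.

**Random ReLU networks.** For an input $x^0\in\mathbb R^d$, let
$$y^k=W^kx^{k-1},\qquad x^k=\mathrm{ReLU}(y^k)\in\mathbb R^m,\qquad f(x^0)=c^\top x^L .$$
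The weights are independent centered Gaussians, with variance $2/d$ in $W^1$, $2/m$ in $W^2,\dots,W^L$, and $1/m$ in $c$. Fix a clean input $\bar x\in\{\pm1\}^d$, with resulting values $\bar y^k,\bar x^k$. The label is the sign of $f(\bar x)$, and $f(\bar x)$ converges in law to $N(0,1)$.

Standard Gaussian concentration, applied one layer at a time, gives the following whp.

- **(F1)** For $k\ge1$, $\|\bar x^k\|^2=(1+o(1))m$ and $\|\bar y^k\|_\infty\le\Lambda$. Also $\|W^1\|\le3\sqrt{m/d}$, $\|c\|\le2$ and $\|c\|_\infty\le\Lambda/\sqrt m$. For $k\ge2$, $\|W^k\|\le3$ and the rows of $W^k$ have norm at most 2.
- **(F2)** The set $T_k=\{h:\bar y^k_h\ge1\}$ has between $m/5$ and $m/3$ elements. For $k<L$, each row $w$ of $W^{k+1}$ satisfies $\sum_{h\in T_k}\mathrm{ReLU}(\pm w_h)\ge\sqrt m/10$ and $\sum_{h\in T_k}w_h^2\ge1/3$.

By Gaussian conditioning, for $k\ge2$ we can write
$$W^k=\frac{\bar y^k(\bar x^{k-1})^\top}{\|\bar x^{k-1}\|^2}+\widetilde W^k\Pi^{k-1}.\tag{1}$$
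Here $\Pi^{k-1}$ projects onto the orthogonal complement of $\bar x^{k-1}$. The $\widetilde W^k$ are independent, distributed as the $W^k$, and jointly independent of all the $\bar y^j$.

**The relaxation.** We use the vector form of the multi-layer SDP in [1]. A feasible point $P$ consists of a unit vector $\mathbf e$ and a vector $\mathbf x^k_i$ for each input coordinate and neuron. With $\mathbf y^k_i=\sum_hW^k_{ih}\mathbf x_h^{k-1}$, the constraints are
$$\langle\mathbf x_i^k,\mathbf e\rangle\ge\mathrm{ReLU}\langle\mathbf y_i^k,\mathbf e\rangle,\qquad\langle\mathbf x_i^k,\mathbf x_i^k-\mathbf y_i^k\rangle=0\qquad(1\le k\le L),\tag{2}$$
$$\langle\mathbf x_i^k-l_i^k\mathbf e,\ \mathbf x_i^k-u_i^k\mathbf e\rangle\le0\qquad(0\le k<L).\tag{3}$$
The interval $[l_i^k,u_i^k]$ bounds $x_i^k$ on the $\ell_\infty$ ball of radius $\epsilon$ around $\bar x$. The objective is $f_P=\sum_ic_i\langle\mathbf x_i^L,\mathbf e\rangle$.

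**Certified radii.** A radius is certified if $f_Pf(\bar x)>0$ for every feasible $P$. We consider the supremum of certified radii for three programs.

- $\epsilon_{\rm int}$ uses interval arithmetic as in [1], with the ReLU applied to both endpoints.
- $\epsilon_{\rm cut}$ also requires each triple $(\mathbf e,\mathbf y_i^k,\mathbf x_i^k)$ to have the Gram matrix of $(1,Y,\mathrm{ReLU}(Y))$, for some random variable $Y$ in the interval-arithmetic range of $y_i^k$. This imposes every linear or quadratic single-neuron cut valid on that range.
- $\epsilon_{\rm exact}$ uses (2) and (3) with the true minimum and maximum of each activation.

In each case the feasible set grows with $\epsilon$. Both $\epsilon_{\rm cut}$ and $\epsilon_{\rm exact}$ lie between $\epsilon_{\rm int}$ and the true robust radius $\epsilon^\star$.

## 3 A gap from two layers

**Key insight.** The SDP lets a neuron rotate part of its incoming fluctuation into a new direction, with either sign. A whole layer can choose its signs to focus these fluctuations on the few neurons of the next layer that are close to switching.

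Suppose the fluctuations have size $\sigma$. About $m\tau$ neurons have pre-activation within $\tau$ of zero, and each can receive a fluctuation of size $\sigma/\sqrt\tau$. This is enough to switch them when $\tau\approx\sigma^{2/3}$. The output then moves by about $\sqrt m\,\sigma^{4/3}$, which is of order one at $\sigma=m^{-3/8}$.

### 3.1 Construction for the last layer

**Lemma 1.** *For every $\gamma>0$ there is $\gamma'>0$ such that, for each $\sigma\in[m^{-3/8},m^{-1/3}]$, whp there are signs $\xi_h$ with the following property. Suppose vectors for layers $0,\dots,L-1$ satisfy (2) and (3), and the means $\mu_i=\langle\mathbf y_i^L,\mathbf e\rangle$ satisfy $\|\mu-\bar y^L\|\le3\sqrt m\sigma^2$. Suppose also that some unit vector $\mathbf e_*\perp\mathbf e$ satisfies*
$$\xi_h\langle\mathbf x_h^{L-1},\mathbf e_*\rangle\ge\gamma\sigma\,\mathbb 1[h\in T_{L-1}]\quad\text{for all }h.$$
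*Then these vectors extend to a feasible point with $f_P-f(\bar x)\ge\gamma'\sqrt m\sigma^{4/3}$. The same holds for $f(\bar x)-f_P$, with other signs.*

*Proof.* Let $\tau=\gamma_0\sigma^{2/3}$ for a small constant $\gamma_0$, and put
$$S=\{i:|\bar y_i^L|\le\tau,\ c_i\ge m^{-1/2}\},\qquad z=(W^L)^\top\mathbf 1_S,\qquad\xi=\mathrm{sign}(z).$$
Whp $m\tau/20\le|S|\le m\tau$. By (1), $z$ is within distance $o(\sqrt{|S|})$ of $(\widetilde W^L)^\top\mathbf 1_S$. Given $S$ and $T_{L-1}$, the latter vector has independent $N(0,2|S|/m)$ entries. So whp
$$\sum_{h\in T_{L-1}}|z_h|\ge\sqrt{m|S|}/10.\tag{4}$$

For $i\in S$ take $\mathbf x_i^L=(\mathbf y_i^L+\|\mathbf y_i^L\|\mathbf e)/2$. For other $i$, take $\mathbf x_i^L=\mathbf y_i^L$ if $\mu_i>0$ and $\mathbf x_i^L=0$ otherwise. These choices satisfy (2). The mean of $\mathbf x_i^L$ equals $\mathrm{ReLU}(\mu_i)$ outside $S$, and exceeds it by $(\|\mathbf y_i^L\|-|\mu_i|)/2\ge0$ on $S$. Moreover,
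$$\sum_{i\in S}\|\mathbf y_i^L\|\ge\sum_hz_h\langle\mathbf x_h^{L-1},\mathbf e_*\rangle\ge\frac{\gamma\sigma m\sqrt\tau}{50},\qquad\sum_{i\in S}|\mu_i|\le m\tau^2+\sqrt{m\tau}\,\|\mu-\bar y^L\|\le2m\tau^2.\tag{5}$$
Therefore
$$f_P-f(\bar x)\ge\Big(\frac{\gamma\sqrt{\gamma_0}}{100}-\gamma_0^2\Big)\sqrt m\sigma^{4/3}-6\sqrt m\sigma^2 .$$
Choose $\gamma_0$ so that the bracket is positive. For the other direction, replace $c$ by $-c$. ∎

### 3.2 Networks near initialization

**Proposition 1.** *Fix $L\ge2$ and $M>0$. There is $K$ such that whp the following holds for all networks obtained by changing each of $W^1,\dots,W^L,c$ by at most $m^{-2/5}$ times its operator norm. If the network has $|f(\bar x)|\le M$, then its radius $\epsilon_{\rm exact}$ is at most $Km^{-3/8}$.*

*Proof.* Take $\sigma=\epsilon=Km^{-3/8}$ and orthonormal vectors $\mathbf e,\mathbf e_0,\mathbf e_*$. Consider first the unchanged network.

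For $k\le L-2$, set $\mathbf x_i^k=\bar x_i^k(\mathbf e+\epsilon\mathbf e_0)$. This describes the two actual inputs $(1\pm\epsilon)\bar x$, so it is feasible. In layer $L-1$ set
$$\mathbf x_h=\bar x_h^{L-1}\big(\mathbf e+\tfrac\epsilon2(\mathbf e_0+\xi_h\mathbf e_*)\big)\ \text{ for }h\in T_{L-1},\qquad\mathbf x_h=\bar x_h^{L-1}\mathbf e\ \text{ otherwise}.$$
Direct substitution verifies (2). Constraint (3) holds because any valid interval contains $(1\pm\epsilon)\bar x_h^{L-1}$. Lemma 1 now moves the objective by $\gamma'K^{4/3}$ in either direction, which exceeds $M$ for large $K$.

For a changed network, use the same construction with its own clean activations and the original $S$ and $\xi$. Each $\bar y^k$ moves by $O(m^{1/10})$ in norm. Delete from $T_{L-1}$ the $O(m^{1/5})$ indices whose value falls below $1/2$. By Cauchy–Schwarz, this changes (4) by $o(\sqrt{m|S|})$.

The change in $W^L$ alters the first estimate in (5) by $o(\sigma\sqrt{m|S|})$. The second estimate persists because $m^{1/10}=o(\sqrt m\tau^{3/2})$. The last-layer means differ from the new clean activations by $O(\epsilon\sqrt m)$ in norm, so the change in $c$ alters the gain by $o(1)$. Thus the gain decreases by at most a constant factor. ∎

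## 4 Analysis of the relaxation

We next show that no feasible point can exploit fluctuations of a given size much better than Lemma 1 does.

### 4.1 Geometric interpretation

Let $\delta^k$ be the matrix with rows $\delta_i^k=\mathbf x_i^k-\bar x_i^k\mathbf e$, and let $\zeta^k=W^k\delta^{k-1}$. Let $D^k$ be the diagonal matrix indicating $\bar y_i^k>0$. The departure from linear behavior is $r^k=\delta^k-D^k\zeta^k$, with means $\rho_i^k=\langle r_i^k,\mathbf e\rangle$.

For an inactive neuron $r=\mathbf x$, and for an active one $r=\mathbf x-\mathbf y$. Hence (2) says that $\rho\ge0$ and
$$\|r\|^2+|\bar y|\rho=\pm\langle r,\zeta\rangle,$$
with the plus sign for inactive neurons. In both cases,
$$\|\delta_i^k\|^2\le\langle\delta_i^k,\zeta_i^k\rangle,\tag{6}$$
$$0\le\rho_i^k\le\min\Big\{\|\zeta_i^k\|,\ \frac{\|\zeta_i^k\|^2}{4|\bar y_i^k|}\Big\}.\tag{7}$$
By (6), the outgoing fluctuation lies in the ball whose diameter is the incoming one. By (7), the mean departs substantially from linear behavior only when the neuron is close to switching.

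### 4.2 Comparison with the linearized network

Define the clean gradients by $g^L=c$ and $g^{k-1}=(W^k)^\top D^kg^k$. Let $R_1,\dots,R_L$ be independent copies of $R=\frac2m\sum_{i\le m}b_iN_i^2$, where the $b_i$ are fair bits and the $N_i$ are standard Gaussians.

**Lemma 2.** *(a) Conditional on the first $k$ layers, with $\bar x^k\ne0$, the vector $g^k$ has the law of $(R_{k+1}\cdots R_L/m)^{1/2}N(0,I_m)$. For $k=0$, replace $m$ by $d$ in this expression.*

*(b) Whp, $f$ and every $y_i^k$ are $m^{o(1)}$-Lipschitz in the Euclidean norm of the input. In particular, $\epsilon^\star\ge d^{-1/2}m^{-o(1)}$.*

The proof is in Appendix C.

**Proposition 2.** *Fix positive numbers $\beta_1,\dots,\beta_L,\eta$. With probability at least $1-\eta-o(1)$, every feasible point with $\|\zeta^k\|_F\le\beta_k\sqrt m$ for all $k$ satisfies*
$$\Big|f_P-f(\bar x)-\sum_jg_j^0\langle\delta_j^0,\mathbf e\rangle\Big|\le\frac C\eta\sqrt m\sum_k\beta_k^{4/3}.$$

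*Proof.* By telescoping, the expression inside the absolute value is $\sum_k\langle g^k,\rho^k\rangle$. Let $\tau_k=\beta_k^{2/3}$ and $I_k=\{i:|\bar y_i^k|\le\tau_k\sqrt m|g_i^k|\}$. Use the first bound of (7) on $I_k$ and the second elsewhere:
$$|\langle g^k,\rho^k\rangle|\le\|g^k_{I_k}\|\,\beta_k\sqrt m+\frac{\beta_k^2\sqrt m}{4\tau_k}.$$

Restrict to the event that $\bar x^k\neq0$ and, if $k\ge2$, that $\|\bar x^{k-1}\|^2\ge m/2$. These events hold for all $k$ whp. Each $\bar y_i^k$ has bounded density given such an $\bar x^{k-1}$, and Lemma 2(a) lets us treat $g^k$ as independent of it. The expectation of $\|g_{I_k}^k\|^2$ on this event is thus at most
$$C\tau_k\sqrt m\ \mathbb E\sum_i|g_i^k|^3\le C\tau_k,$$
using $\mathbb ER^2=1+O(1/m)$. Sum over $k$ and apply Markov's inequality. ∎

## 5 Multi-layer networks

### 5.1 The certified radius

It remains to find how quickly fluctuations can grow with depth. A typical true perturbation keeps its size, while the operator norm of a layer is about $2\sqrt2$. The rate allowed by the SDP turns out to be exactly 2.

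**Theorem 1.** *For every $A,\eta>0$ there is $K$ such that, for large $m$, $1\le d\le m$ and $2\le L\le A\log m$, with probability at least $1-\eta$,*
$$K^{-1}\le\frac{\epsilon_{\rm int}}{\min\{d^{-1/2},\,2^{-L}m^{-3/8}\}}\le K.$$
*For $L\ge3$, the same holds for $\epsilon_{\rm cut}$. If $2^Lm^{3/8}=o(\sqrt d)$, then $\epsilon_{\rm int}/\epsilon^\star\to1$ in probability.*

We prove this in Appendix A. For $d=m$, the SDP is asymptotically exact whenever $\frac18\log_2m-L\to\infty$. At depth $(\frac18+a)\log_2m$ with $a>0$, Lemma 2(b) shows that it certifies at most an $m^{-a+o(1)}$ fraction of the true radius.

### 5.2 Exact bounds on intermediate activations

Exact bounds force almost all inactive neurons to zero. The active half can still amplify fluctuations, at rate $\sqrt2$, until the fluctuations fill the true ranges.

**Theorem 2.** *Let $1\le d\le m$ and $2\le L\le A\log m$, and put $\Gamma=\min\{2^{L/2},\sqrt d\}$. Whp,*
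$$m^{-o(1)}\min\{d^{-1/2},\ m^{-3/8}/\Gamma\}\ \le\ \epsilon_{\rm exact}\ \le\ m^{-3/8+o(1)}/\Gamma .$$

We prove this in Appendix B. For $d=m$, the certified radius is at least $m^{-1/2-o(1)}$ up to depth $\frac14\log_2m$. It is polynomially smaller at depth $(\frac14+a)\log_2m$ for any fixed $a>0$. No method of computing valid bounds for (3) can do better.

## 6 Discussion

On random networks, the relaxation of [1] is asymptotically exact over a range that includes unbounded depth. Beyond that range it can fail on very easy instances. When $d=1$, homogeneity gives $\epsilon^\star\ge1$, yet the SDP certifies only $\Theta(2^{-L}m^{-3/8})$.

We have analyzed single-neuron cuts and exact bounds separately, and neither removes the exponential loss. Our constructions do not apply when the two are combined, or when products of constraints on different neurons are added [7]. We also do not treat one hidden layer, or training that moves the weights far from initialization. The results are asymptotic and do not predict the certified errors of the MNIST networks in [1].

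## A Proof of Theorem 1

We need two random matrix lemmas, proved in Appendix C. In both, $m/3\le n\le m$ and the $G^k$ are independent $n\times n$ matrices with independent $N(0,1/n)$ entries.

**Lemma 3.** *Index the $G^k$ by the edges $(k-1,k)$ of a path or cycle with $O(\Lambda)$ vertices. Fix subspaces $E_k\subset\mathbb R^n$ of dimension at most one. For $v^k\in\mathbb R^n$, let $v_\perp^k$ be its component orthogonal to $E_k$, and write $r_k=\|v^k\|$ and $q_k=\|v_\perp^k\|$. Then, for all $(v^k)$,*
$$\sum_k\langle v^k,G^kv_\perp^{k-1}\rangle\le\sum_kq_k\sqrt{q_{k-1}^2+r_{k+1}^2}+Z\sum_kr_k^2.$$
*Missing neighbors count as zero, and the random variable $Z$ satisfies $\Pr(Z>n^{-1/3}+t)\le e^{-nt^2/2}$ for $t\ge0$.*

**Lemma 4.** *Whp there are vectors $a_i^k$, for $1\le k\le L$ and $i\le n$, whose Gram matrix has norm at most $C\Lambda^6$, such that*
$$\big|\|a_i^k\|^2-1\big|\le m^{-1/4},\qquad\langle a_i^k,(G^ka^{k-1})_i\rangle\ge\sqrt2\,(1-3/\Lambda)\quad(k\ge2).$$

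### Part 1: Lower-bounding the certified radius

Fix $2\le J\le L$. Apply Lemma 3 with $W^k=\sqrt2G^k$, $E_k=0$, and $v^k=0$ for $k>J$. Since $\sqrt2\,r\sqrt X\le r^2+X/2$, whp
$$\sum_{k=2}^J\langle v^k,W^kv^{k-1}\rangle\le\tfrac32(r_1^2+r_J^2)+2\sum_{1<k<J}r_k^2+3m^{-1/3}\sum_{k\le J}r_k^2 .$$
Summing over columns extends this inequality to matrices, with Frobenius norms.

Take $v^k=2^{-k}\delta^k$ for $k<J$ and $v^J=2^{-J}\zeta^J$. By (6), the left side is at least $2\sum_{k=2}^Jr_k^2$. Also $r_k\le B_k:=2^{-k}\|\zeta^k\|_F$, with equality at $k=J$. Hence
$$B_J^2\le3B_1^2+6m^{-1/3}\sum_{k\le J}B_k^2,$$
and so $\max_kB_k\le2B_1$. The input constraints give $\|\zeta^1\|_F\le3\epsilon\sqrt m$. Therefore $\|\zeta^k\|_F\le3\cdot2^k\epsilon\sqrt m$.

By Proposition 2, with probability $1-\eta-o(1)$ every feasible objective value differs from its linearization by at most
$$(C/\eta)\sqrt m\,(2^L\epsilon)^{4/3}.\tag{8}$$
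The linear term is at most $\epsilon\|g^0\|_1$ in absolute value, and actual inputs attain this bound with either sign. Both $|f(\bar x)|$ and, by Lemma 2(a), $\|g^0\|_1/\sqrt d$ are bounded away from zero and infinity in probability. Thus a small constant times $\min\{d^{-1/2},2^{-L}m^{-3/8}\}$ is certified.

If $2^Lm^{3/8}=o(\sqrt d)$, apply (8) at $\epsilon=\omega d^{-1/2}$, with $\omega\to\infty$ slowly enough that the error tends to zero. The bound also covers all smaller radii. Both $\epsilon_{\rm int}$ and $\epsilon^\star$ are then $(1+o(1))|f(\bar x)|/\|g^0\|_1$ in probability.

### Part 2: Upper-bounding the certified radius

Suppose first that $2^{-L}m^{-3/8}\ge K_2d^{-1/2}$. Apply (8) at $\epsilon=K_1d^{-1/2}$, choosing first $K_1$ and then $K_2$ large in terms of $\eta$. With probability $1-O(\eta)$ an actual input changes the label, so $\epsilon^\star\le K_1d^{-1/2}$.

It therefore suffices to prove the upper bound $K2^{-L}m^{-3/8}$. Proposition 1 covers $L=2$, so assume $L\ge3$. Set $\sigma=2^L\epsilon=Km^{-3/8}$ and $U=m^{1/10}$. We construct a point satisfying all single-neuron cuts.

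**The intervals become wide.** On $T_1$, the upper bounds exceed the clean activations by at least $\epsilon$. By (F2) and induction, for $k\ge2$ the interval for $y_i^k$ contains $\bar y_i^k\pm\epsilon(\sqrt m/10)^{k-1}$.

Let $j\ge2$ be the first layer where this half-width is at least $3U$. Then $j\le2A+3$, and $j=2$ if $L\le\Lambda/100$. So $j\le L-1$ for large $m$.

**A rule for one neuron.** Write $\mathbf y=\mu\mathbf e+v$, with $v\perp\mathbf e$ and $s=\|v\|$. Suppose $|\mu|\le2\Lambda$ and $0<s\le1$. Call $t\perp\mathbf e$ an *admissible target* if
$$\Delta:=\langle t,v\rangle-\|t\|^2\ge m^{-1/20}s^2.$$
We claim that, in layers $k\ge j$, all constraints and cuts for this neuron are satisfied by some vector
$$\mathbf x=\nu\mathbf e+t+\theta\mathbf e',\qquad|\nu-\mathrm{ReLU}(\mu)|\le2s^2/U,\qquad\Delta-\kappa s^2\le\theta^2\le s^2/4.\tag{9}$$
Here $\kappa=3\Lambda/U$, and $\mathbf e'$ is a new unit direction orthogonal to all others.

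To prove the claim, let $Y_\pm$ have mean $\mu$ and take the two values $\mu\pm U$ and $\mu\mp s^2/U$. Both have variance $s^2$ and lie in the neuron's interval. On their supports ReLU is affine, with slopes $\alpha_+\ge1-\kappa$ and $\alpha_-\le\kappa$.

Put $\alpha=\langle t,v\rangle/s^2$. Since $\alpha(1-\alpha)s^2\ge\Delta\ge\kappa s^2$, we have $\alpha\in[\kappa,1-\kappa]$. So some mixture $Y$ of $Y_+$ and $Y_-$ has $\mathrm{Cov}(X,Y)=\alpha s^2$, where $X=\mathrm{ReLU}(Y)$. Moreover,
$$(\alpha-\kappa)s^2\le\mathrm{Var}\,X\le\alpha s^2 .$$
The first inequality follows from $\alpha_\pm^2\ge\alpha_\pm-\kappa$. The second holds because $X$ and $Y-X$ are nondecreasing functions of $Y$.

Take $\nu=\mathbb EX$ and $\theta^2=\mathrm{Var}\,X-\|t\|^2$. Then $(\mathbf e,\mathbf y,\mathbf x)$ has the Gram matrix of $(1,Y,X)$. The bounds in (9) follow from $\mathbb E|Y-\mu|\le2s^2/U$ and $\Delta\le s^2/4$.

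**Choosing the targets.** Take the vectors of Lemma 4 for $W^k=\sqrt2G^k$, placed orthogonally to $\mathbf e,\mathbf e_0,\mathbf e_*$. With $\lambda_0=2$ they satisfy
$$\langle a_i^k,(W^ka^{k-1})_i\rangle\ge\lambda_0(1-5/\Lambda).\tag{10}$$
Let $\lambda=\lambda_0(1-6/\Lambda)$. Put $\epsilon_j=\epsilon/10$, and $\epsilon_k=\lambda^{k-j-1}\epsilon/10$ for $k>j$. For layers $k\le L-2$, proceed as follows.

1. For $k<j$, use the actual inputs $(1\pm\epsilon)\bar x$, so that $\mathbf x_i^k=\bar x_i^k(\mathbf e+\epsilon\mathbf e_0)$.
2. For $k=j$, we have $v_i=\epsilon\bar y_i^j\mathbf e_0$. Take $t_i=v_i/2$. Then $\theta_i^2\ge\epsilon^2/5$ on $T_j$.
3. For $k=j+1$, let $v_i'$ be the part of $v_i$ orthogonal to $\mathbf e_0$. By (F2), $\|v_i'\|^2\ge\epsilon^2/15$. Take $t_i=v_i'/2+\epsilon_ka_i^k$, which gives $\Delta\ge\epsilon^2/200$.
4. For $k>j+1$, take $t_i=\epsilon_ka_i^k$. By (10), $\Delta\ge\epsilon_k^2/(2\Lambda)$.

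In layer $L-1$, take $t_h=v_h/2+\xi_hs_h\mathbf e_*/4$, with the signs of Lemma 1. Here $\Delta=3s_h^2/16$.

**Checking the conditions.** Let $M_k$ be the largest $s_i$ in layer $k$. We claim that
$$M_k\le C\Lambda^3\epsilon_k\qquad(j\le k\le L-1).\tag{11}$$
For $k=j$ this follows from (F1). In layer $j+1$, the $\mathbf e_0$-components are conditionally Gaussian and at most $\epsilon\Lambda$ whp.

For the other components, the matrix $a^k$ has norm at most $C\Lambda^3$, and the new directions in layer $k$ contribute a diagonal matrix of norm at most $M_k/2$. With (F1), this gives (11) for $k=j+1$ and $k=j+2$. Thereafter it gives
$$M_k^2\le C\Lambda^6\epsilon_{k-1}^2+M_{k-1}^2 .$$
Since $\epsilon_k$ grows geometrically, (11) follows. In particular, every $s_i$ is at most 1 and every target is admissible.

By (9), the means satisfy
$$\|\nu^k-\bar x^k\|\le3\|\nu^{k-1}-\bar x^{k-1}\|+C\sqrt m\,\Lambda^64^k\epsilon^2/U.$$
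Hence $\|\nu^k-\bar x^k\|\le\sqrt m\sigma^2=o(1)$. This maintains $|\mu_i|\le2\Lambda$ at each step, and gives the hypothesis on means in Lemma 1.

For $h\in T_{L-1}$, the size $s_h$ in layer $L-1$ is at least $\epsilon$ if $L-1=j$, and at least $\epsilon/4$ if $L-1=j+1$. Otherwise it is at least $\epsilon_{L-2}$, by (10). Since $j=O(1)$ and $(1-6/\Lambda)^L\ge\gamma$, in all cases $s_h\ge\gamma\sigma$. Lemma 1 moves the objective by $\gamma'K^{4/3}$ in the desired direction.

**Cuts in the last layer.** The last-layer intervals contain $[-2\sqrt m,2\sqrt m]$, and by (11) the incoming fluctuations satisfy $\sum_is_i^2\le Cm\Lambda^6\sigma^2$. For $i\in S$, the choice in Lemma 1 is realized by a variable $Y$ with values $\pm\|\mathbf y_i^L\|$, which lie in the interval.

For $i\notin S$, use instead the law $Y_+$ with $U=\sqrt m$. This changes the objective by at most $2\|c\|_\infty\sum_is_i^2/\sqrt m=o(1)$. For large $K$, the gain exceeds $|f(\bar x)|$ with probability $1-\eta$. Rescaling $\eta$ completes the proof. ∎

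## B Proof of Theorem 2

### Part 1: Lower-bounding the certified radius

Fix $a>0$ and let $\epsilon=m^{-a}\min\{d^{-1/2},m^{-3/8}/\Gamma\}$. In each layer, select the $n=\lceil(\frac12+\frac1\Lambda)m\rceil$ neurons with largest clean pre-activation. Whp the others have $\bar y_i^k\le-\gamma/\Lambda$. By Lemma 2(b) they are inactive on the whole ball, so (3) forces $\delta_i^k=0$ for them when $k<L$.

The restriction of $\bar y^k$ to the selected set is within distance $o(\sqrt m)$ of $\bar x^k$. Apply (1), and then Lemma 3 to the selected submatrices of $\widetilde W^k$, with $E_k=\mathrm{span}(\bar x^k)$. Write $p_k^2=r_k^2-q_k^2$. For all vectors supported on the selected sets,
$$\begin{aligned}\sum_k\langle v^k,W^kv^{k-1}\rangle&\le\sum_kp_kp_{k-1}+\sum_kq_k\sqrt{q_{k-1}^2+r_{k+1}^2}+o(1)\sum_kr_k^2\\&\le\Big(1-\frac3{2\sqrt2}\Big)\sum_kp_k^2+(\sqrt2+o(1))\sum_kr_k^2 .\end{aligned}$$
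The second line uses $q\sqrt X\le(q^2+X/2)/\sqrt2$. Its first term is nonpositive and can be dropped.

Fix $\lambda>\sqrt2$ and apply this inequality columnwise to $v^k=\lambda^{-k}\delta^k$, for $1\le k<L$. By (6), the left side is at least $\lambda\sum_{k\ge2}\|v^k\|_F^2$. Therefore $\|\delta^k\|_F\le C_\lambda\lambda^k\epsilon\sqrt m$.

Separately, (3) and Lemma 2(b) give $\|\delta_i^k\|\le u_i^k-l_i^k\le m^{o(1)}\epsilon\sqrt d$. Taking $\lambda$ close enough to $\sqrt2$, we obtain $\|\zeta^k\|_F\le m^{a/2}\Gamma\epsilon\sqrt m$ for all $k\le L$.

The error in Proposition 2 is now $O(Lm^{-2a/3})$ in probability, and the linear term is $O(m^{-a})$. So $\epsilon$ is certified whp, for every fixed $a>0$.

### Part 2: Upper-bounding the certified radius

If $d<\Lambda^{20}$, then $\Gamma=m^{o(1)}$. The construction for the unchanged network in Proposition 1 works at every depth under consideration, and with $\epsilon=\Lambda m^{-3/8}$ it proves the claim. So assume $d\ge\Lambda^{20}$.

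**The true ranges are wide.** Let $\epsilon\le m^{-1/3}$. We claim that whp the range of every $y_i^k$ on the ball contains
$$\bar y_i^k\pm\epsilon\sqrt d/\Lambda^2.\tag{12}$$

By greedy packing, choose $\lceil e^{d/\Lambda^3}\rceil$ corners of the ball at mutual Euclidean distance at least $\epsilon\sqrt d$, and add $\bar x$. For vectors $z,z'$ at angle $\vartheta$ and a Gaussian row $w$,
$$\mathbb E\big(\mathrm{ReLU}(w^\top z)-\mathrm{ReLU}(w^\top z')\big)^2=\big(\tfrac12-O(\sqrt\vartheta)\big)\,\mathbb E\big(w^\top(z-z')\big)^2 .$$
To see this, average over $\pm w$ and apply Cauchy–Schwarz on the event that the signs differ, which has probability $\vartheta/\pi$.

Measure distances after dividing by the square root of the layer's dimension. While $\vartheta=O(\epsilon)$, Bernstein's inequality shows that a layer changes a given distance by a factor $1+O(1/\Lambda)$, except with probability $2e^{-\gamma m/\Lambda^2}$. By induction and a union bound, all distances among our points stay in $[\gamma\epsilon,C\epsilon]$.

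Given the earlier layers, $y_i^k-\bar y_i^k$ is thus a centered Gaussian process on these points, with all increments of order $\epsilon$. Sudakov's minoration gives an expected maximum of at least $\gamma\epsilon\sqrt{d/\Lambda^3}$. By Gaussian concentration, whp the maxima for all neurons are within $\epsilon\Lambda$ of their expectations. The minima are symmetric, which proves (12).

**Amplifying with active neurons.** Let $j\ge1$ be the least index with $2^{(L-1-j)/2}\le\sqrt d/\Lambda^6$. Choose $\epsilon$ so that
$$\sigma:=2^{(L-1-j)/2}\epsilon=\Lambda m^{-3/8}.$$
Then $j\le L-1$ and $\epsilon=m^{-3/8+o(1)}/\Gamma$.

In each layer, select the $n=\lfloor(\frac12-\frac1\Lambda)m\rfloor$ neurons with largest clean pre-activation. Whp they include $T_k$ and satisfy $\bar y_i^k\ge\gamma/\Lambda$. Apply Lemma 4 to the selected submatrices of $\widetilde W^k$, rescaled to variance $1/n$, and set $a_i^k=0$ elsewhere. The rows of $W^k-\widetilde W^k$ have norm $O(\Lambda/\sqrt m)$, so (10) holds on the selected neurons with $\lambda_0=\sqrt2$.

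Repeat the construction of Appendix A with this $j$ and $\lambda_0$. In layers $j,\dots,L-1$, give each unselected neuron the feasible value $\bar x_i^k\mathbf e$. For selected neurons, replace (9) by
$$\mathbf x=\bar y\,\mathbf e+t+\sqrt\Delta\,\mathbf e'.$$
All means remain clean. Constraint (2) holds because $\|t\|^2+\Delta=\langle t,v\rangle$, and this identity also gives $\|\mathbf x-\bar y\mathbf e\|\le s$.

The proof of (11) is unchanged, so $s\le C\Lambda^3\sigma$. This is less than both $\gamma/\Lambda$ and $\epsilon\sqrt d/\Lambda^2$. By (12), the exact interval contains $\bar y\pm s$, so (3) holds.

As before, $s_h\ge\gamma\sigma$ on $T_{L-1}$. Lemma 1 moves the objective by $\gamma'\Lambda^{4/3}$, which exceeds $|f(\bar x)|$ whp. ∎

## C Proofs of the lemmas

### C.1 Proof of Lemma 2

(a) Fix a nonzero activation mask for each layer after $k$, and consider the resulting linear network. Negate all incoming and outgoing weights of one neuron. This preserves the law of the weights and the gradient of the output. It negates that neuron's pre-activation and no other.

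Almost surely all these pre-activations are nonzero. Given the weights up to such sign changes, their signs therefore match the chosen masks with probability $2^{-m(L-k)}$. If any mask vanishes, the gradient is zero. So $g^k$ has the law it would have under independent fair masks, and rotational invariance gives the formula.

(b) For fixed nonzero masks, the $mL$ pre-activations are linear forms on $\mathbb R^d$. They cut it into at most $Q=(emL/d)^d$ open cells. By the same symmetry, the masks occur on some open set with conditional probability at most $Q2^{-mL}$. Summing over masks gives, for integers $1\le p\le m/8$,
$$\mathbb E\,\mathrm{Lip}(f)^{2p}\le Q\,(\mathbb ER^p)^L\,\mathbb E(\chi_d^2/d)^p\le Q\,e^{CLp^2/m}(1+2p/d)^p .$$
Here we used $\mathbb ER^p\le\mathbb Ee^{p(R-1)}\le e^{Cp^2/m}$.

Take $p=\lceil\min\{d\Lambda,m/\sqrt\Lambda\}\rceil\ge\Lambda$. The $p$-th root of the right side is at most $\exp(C\sqrt\Lambda\log\Lambda)=m^{o(1)}$. The same calculation applies to each $y_i^k/\sqrt2$. Markov's inequality and a union bound finish the proof. ∎

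### C.2 Proof of Lemma 3

Let $Z$ be the supremum, over $\sum_kr_k^2=1$, of the left side minus the first sum on the right. It is an $n^{-1/2}$-Lipschitz function of standard Gaussians. By Gaussian concentration, it suffices to show $\mathbb EZ\le n^{-1/3}$.

For vectors $a,b,a',b'$,
$$\|a\otimes b-a'\otimes b'\|^2\le\big\|\,\|b\|a-\|b'\|a'\big\|^2+\big\|\,\|a\|b-\|a'\|b'\big\|^2 .$$
Indeed, the difference is $(p-p')^2+2pp'(1-\cos\angle(a,a'))(1-\cos\angle(b,b'))$, where $p=\|a\|\|b\|$ and $p'=\|a'\|\|b'\|$.

The Sudakov–Fernique inequality says that, of two Gaussian processes with the same means, the one with larger mean-square increments has the larger expected supremum. To bound $\mathbb EZ$, we may therefore replace the left side by
$$n^{-1/2}\sum_k\big(q_{k-1}\langle N_k,v^k\rangle+r_k\langle N_k',v_\perp^{k-1}\rangle\big),$$
with independent standard Gaussian vectors $N_k,N_k'$. The inner products involving $v^k$ contribute at most
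$$n^{-1/2}\Big(\big\|[N_k,N'_{k+1}]\big\|\,q_k\sqrt{q_{k-1}^2+r_{k+1}^2}+q_{k-1}r_k\|\mathrm{proj}_{E_k}N_k\|\Big).$$
The expected maxima over $k$ of $(\|[N_k,N_{k+1}']\|-\sqrt n)_+$ and $\|\mathrm{proj}_{E_k}N_k\|$ are $O(\sqrt\Lambda)$. Thus $\mathbb EZ\le C\sqrt{\Lambda/n}$. ∎

### C.3 Proof of Lemma 4

Add three independent matrices to close the path $1,\dots,L$ into a cycle of length $L+2$. Let $H$ be the symmetric block matrix with $G^k/(2\sqrt2)$ in position $(k,k-1)$. Write $\overline{\mathrm{tr}}$ for the normalized trace, and let $q=\lceil\Lambda^2\rceil$.

Each row of $H$ has total variance $1/4$. Every term in Wick's formula for $\mathbb E\,\overline{\mathrm{tr}}H^{2q}$ is nonnegative. Keeping only the noncrossing pairings gives
$$\mathbb E\,\overline{\mathrm{tr}}H^{2q}\ge\frac{4^{-q}}{q+1}\binom{2q}q\ge\gamma q^{-3/2}.$$
Lemma 3, applied to $\pm H$, gives $\mathbb E\|H\|^{4q}\le C$. Eigenvalues of modulus at most $1-1/\Lambda$ contribute at most $m^{-2}$ to the moment above. By Cauchy–Schwarz and the symmetry $H\mapsto-H$, the expected fraction of eigenvalues above $1-1/\Lambda$ is at least $\gamma\Lambda^{-6}$.

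Let $\phi$ be zero below $1-2/\Lambda$, one above $1-1/\Lambda$, and linear in between. Take the $a_i^k$ to have Gram matrix
$$\Sigma=\phi(H)\big/\mathbb E\,\overline{\mathrm{tr}}\,\phi(H).$$
Then $\|\Sigma\|\le C\Lambda^6$. The law of $H$ is invariant under cyclic shifts of the blocks and permutations within them. Hence
$$\mathbb E\|a_i^k\|^2=1,\qquad\mathbb E\langle a_i^k,(G^ka^{k-1})_i\rangle=\sqrt2\ \mathbb E\,\overline{\mathrm{tr}}(H\Sigma)\ge\sqrt2(1-2/\Lambda).$$

Finally, $\|\phi(H)-\phi(H')\|_F\le\Lambda\|H-H'\|_F$. As functions of standard Gaussians, both $\|a_i^k\|^2$ and $\langle a_i^k,(G^ka^{k-1})_i\rangle$ thus have gradient norm at most $C\Lambda^7n^{-1/2}(1+\|G^k\|)$. Apply the Gaussian Poincaré inequality $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ with $p=100$. Each quantity deviates from its mean by more than $m^{-1/4}$ with probability at most $m^{-20}$. A union bound completes the proof. ∎
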